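\documentclass{article}
\usepackage{bm,amsmath,amsthm,amssymb,float,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}

\title{The attainable accuracy of parallel real-pole methods for the matrix exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately $\exp(-tA)\bm b$ can be computed, for symmetric positive semidefinite $A$ and all $t$ in a positive time interval, when $A$ is accessed only through linear solves with real shifts. The solves have normwise error $\delta$ and are executed in parallel rounds. Their number is arbitrary but independent of the dimension. With one round, the smallest worst-case error of any deterministic method is asymptotic to $\sqrt{\delta/\log(1/\delta)}$ as $\delta\to0$, and partial fractions with shared real poles attain it. A second round removes this barrier: we construct an explicit two-round method whose error is $\delta$ up to logarithmic factors. Both exponents are instances of a general law. For a nonconstant continuous function that is H\"older continuous at $0$ and $\infty$, the best exponent of $\delta$ attainable in $k$ rounds is $\min\{1,k\beta/\pi\}$, where $\beta\le\pi$ is the supremum of the half-angles of the sectors in which the function is analytic and bounded.
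\end{abstract}

\section{Introduction}

Simulations of diffusive processes often require the vectors $\exp(-tA)\bm b$ for a large symmetric positive semidefinite matrix $A\in\R^{N\times N}$, a unit vector $\bm b$, and all $t$ in an interval $T=[t_{\min},t_{\max}]\subset(0,+\infty)$. Transient electromagnetic modeling is a typical example~\cite{BG}. An attractive way to obtain them is to replace $f_t(z):=\exp(-tz)$ by
\begin{equation}\label{pf}
 r_t(z)=\sum_{i=1}^n\frac{\alpha_i(t)}{z-\sigma_i},\qquad \sigma_i<0,
\end{equation}
with poles that do not depend on $t$. The $n$ linear systems with the matrices $A-\sigma_iI$ are positive definite, they serve all time points, and they can be solved simultaneously.

Real-pole approximation has mostly been studied in exact arithmetic. For a single time point, the best rate is $(\sqrt2-1)^n$ and is attained by concentrated poles~\cite{And,Bor}; see~\cite{XZ} for the algebraic prefactor and~\cite{GS1} for time intervals. Distinct real poles derived from Zolotarev's problem were proposed by Druskin, Knizhnerman and Zaslavsky~\cite{DKZ} for a bounded spectral interval, and by G\"uttel and Shao~\cite{GS2} for the half-line.

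With inexact solves, the residues matter as much as the approximation error. If every system is solved with a residual of norm at most $\delta$, then by~\cite[Theorem~4.1]{GS2} the error of the computed vector is at most
\begin{equation}\label{total}
 \max_{z\ge0}|f_t(z)-r_t(z)|+\delta\sum_{i=1}^n\frac{|\alpha_i(t)|}{|\sigma_i|}.
\end{equation}
G\"uttel and Shao observe that their total error bound stagnates as $n$ increases. They conclude from experience that double-precision solvers can be expected to deliver at least single-precision results, and they leave the growth of the residues open. This raises two questions. Is the loss of half the digits unavoidable, or could other poles or a different algorithm prevent it? If it is unavoidable, how much parallelism must be given up to recover the digits?

We answer both questions in the model of section~\ref{sec:model}. There, a deterministic method sees $A$ only through real-shifted solves with normwise error $\delta$, grouped into parallel \emph{rounds}. The number of solves may be arbitrarily large, provided it does not depend on $N$, and errors are measured in the worst case.

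Our first result, in section~\ref{sec:one}, is that the smallest error attainable in one round is
\begin{equation}\label{barrier}
 (1+o(1))\sqrt{\frac{\delta}{\log(1/\delta)}}\qquad(\delta\to0).
\end{equation}
This is also the infimum of~\eqref{total} over all degrees, poles and residues. For $\delta=2^{-53}$ the leading term equals $1.7\times10^{-9}$. As a consequence, the smallest value of $\sum_i|\alpha_i/\sigma_i|$ compatible with an approximation error $\epsilon$ is asymptotic to $1/(8\epsilon\log(1/\epsilon))$.

In section~\ref{sec:several} we show that \emph{two rounds reduce the error to $\delta$, up to logarithmic factors}. The poles are explicit, all solves are independent of $t$, and no vector is needed in extended precision. A three-round variant reaches this accuracy with about six times the solves of our explicit one-round method. Another variant uses one right-hand side in each of $k$ rounds and has error $\delta^{1-2^{-k}}$, again up to logarithmic factors. Section~\ref{sec:cost} contains lower bounds on the cost of these methods.

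Section~\ref{sec:general} treats all nonconstant continuous functions that are H\"older continuous at $0$ and $\infty$. We prove that the best exponent of $\delta$ in $k$ rounds is $\min\{1,k\beta/\pi\}$, where $\beta$ is the half-angle of bounded analyticity. The exponential has $\beta=\pi/2$. Conclusions are drawn in section~\ref{sec:concl}.

Several ingredients have a history. Calvetti, Gallopoulos and Reichel~\cite{CGR} reduced cancellation by writing a rational function as a product of shorter partial fractions, and the conflict between parallelism and conditioning is also known for the rational Arnoldi method~\cite{BeG}. The loss of digits in Laplace inversion from real data is well documented~\cite{AW}, and its analysis by the Mellin transform is classical~\cite{MP,ES}. Fractional powers of $\delta$ are typical of analytic continuation~\cite{Tre}. To our knowledge, the formula~\eqref{barrier}, the sufficiency of two rounds, and the law for $k$ rounds are new.

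\section{Inexact solves in parallel rounds}\label{sec:model}

Throughout, $L:=\log(1/\delta)$ and $\tau:=t_{\max}/t_{\min}$. The letters $C$ and $c$ denote positive constants that may change from line to line. For a function on $[0,+\infty)$, $\|\cdot\|$ is the supremum norm. We write $R_s(z):=s/(z+s)$ for $s>0$. By a \emph{partial fraction} we mean a function
\[
 r=a_0+\sum_{i=1}^na_iR_{s_i},\qquad\text{and we set}\quad \|r\|_*:=\sum_{i=0}^n|a_i|,
\]
the $s_i$ being distinct. Then $\|r\|\le\|r\|_*$, and~\eqref{total} equals $\|f_t-r_t\|+\delta\|r_t\|_*$.

A \emph{solve} receives a shift $s>0$ and a right-hand side $\bm v$, and returns some vector $\bm x$ with
\begin{equation}\label{solve}
 \|\bm x-R_s(A)\bm v\|_2\le\delta\|\bm v\|_2 .
\end{equation}
For instance, this holds if $\bm x/s$ solves $(A+sI)\bm y=\bm v$ with relative residual at most $\delta$. Applying a partial fraction $r$ to $\bm v$ by such solves causes an error of at most $\delta\|r\|_*\|\bm v\|_2$.

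A \emph{$k$-round method} is a deterministic procedure that knows $\bm b$, $\delta$ and the target functions, and accesses $A$ only by $k$ successive batches of solves. The shifts and right-hand sides of a batch may depend in any way on the earlier results, and the outputs may depend in any way on all results. The total number of solves must have a bound $q$ that is independent of $N$, $A$ and $\bm b$. The \emph{error} of the method is the supremum of the $2$-norm errors of its outputs over all $N$, all symmetric positive semidefinite $A$, all unit vectors $\bm b$, and all results allowed by~\eqref{solve}. We denote the infimum of this error over all $k$-round methods by $\E_k(T,\delta)$ for the targets $f_t(A)\bm b$, $t\in T$, and by $\E_k(f,\delta)$ for a single target $f(A)\bm b$. Target functions are always real and continuous on $[0,+\infty]$.

\subsection{A reduction to subspaces}

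Our lower bounds for general methods rest on the following lemma. Its proof uses the resisting oracle technique of Nemirovsky and Yudin~\cite{NY}.

\begin{lemma}\label{lem:oracle}
Let $\A\ge0$ be a self-adjoint operator on a real Hilbert space $\mathcal H$, let $V_0\subset\dots\subset V_k$ be closed subspaces, and let $u\in V_0$ be a unit vector. Suppose that, for some $\delta'<\delta$,
\begin{equation}\label{chain}
 \dist(R_s(\A)v,V_j)\le\delta'\|v\|\qquad(s>0,\ v\in V_{j-1},\ 1\le j\le k).
\end{equation}
If a $k$-round method with at most $q$ solves has error $\epsilon$ for the functions $f^{(1)},\dots,f^{(r)}$, then for every $\eta>0$ there is a subspace $X\subset V_k$ with $\dim X\le q+1$ and $\dist(f^{(i)}(\A)u,X)\le\epsilon+\eta$ for all $i$.
\end{lemma}

\begin{proof}
Assume $\eta\le\delta-\delta'$. Each $R_s$ is monotone with values in $[0,1]$. Hence there is an integer $p$ such that, for any $q$ shifts, $[0,+\infty)$ splits into at most $p$ intervals on which all $f^{(i)}$ and the $q$ functions $R_s$ vary by at most $\eta$. Put $N=p(2q+r+1)$. Let $\mathcal H'$, $\A'$ and $V_j'$ be the orthogonal sums of $q+r+1$ copies of $\mathcal H$, $\A$ and $V_j$. They again satisfy~\eqref{chain}.

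We run the method on a unit vector $\bm b\in\R^N$ and build an isometry $U$ from a growing subspace of $\R^N$ into $\mathcal H'$. Initially, $U\bm b$ is the vector $u$ in the first copy. Suppose that the range of $U$ lies in $V'_{j-1}$ before round $j$. We first go through the right-hand sides of this round. If one lies outside the domain of $U$, we map its normalized component orthogonal to the domain to the vector $u$ in an unused copy. The range stays in $V'_{j-1}$. Then, for each request $(s,\bm v)$, let $x$ be the orthogonal projection of $R_s(\A')U\bm v$ onto $V_j'$. This vector vanishes in all unused copies. We extend $U$ by at most one dimension so that $x$ lies in its range, and return $U^{-1}x$. After round $k$, we extend $U$ to the $r$ outputs $\bm y_i$ as we did for right-hand sides. The final range has dimension at most $2q+r+1$. Its projection $X$ onto the first copy lies in $V_k$ and is spanned by $u$ and at most $q$ further vectors.

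Now take the partition belonging to the shifts that were used, and obtain $\widetilde\A$ from $\A'$ by replacing each spectral value by a fixed point of its interval. The range of $U$ lies in an invariant subspace of $\widetilde\A$ of dimension at most $N$. Extend $U^{-1}$ to an isometry $J$ from this subspace into $\R^N$, and set $A=J\widetilde\A J^*$. Every returned vector satisfies~\eqref{solve} for this matrix, because $\delta'+\eta\le\delta$. Therefore
\[
 \epsilon\ge\|\bm y_i-f^{(i)}(A)\bm b\|_2=\|U\bm y_i-f^{(i)}(\widetilde\A)U\bm b\|\ge\dist(f^{(i)}(\A)u,X)-\eta.\qedhere
\]
\end{proof}

\subsection{The logarithmic variable}

Under the substitution $z=e^x$, the functions $R_s$ and $f_t$ become translates of
\[
 K(x):=\frac1{1+e^x}\qquad\text{and}\qquad F(x):=\exp(-e^x).
\]
We use the Fourier transform $\widehat v(\xi)=\int v(x)e^{i\xi x}\,dx$ and call its support the \emph{spectrum} of $v$. Applying Euler's integrals to $F'$ and $K'$ shows that, away from $\xi=0$,
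\begin{equation}\label{mellin}
 \widehat F(\xi)=\Gamma(i\xi),\qquad \widehat K(\xi)=\Gamma(i\xi)\Gamma(1-i\xi)=\frac{\pi}{i\sinh\pi\xi}.
\end{equation}

Let $D_\nu(f)$ be the uniform distance from $f(e^x)$ to the bounded functions with spectrum in $[-\nu,\nu]$. By a theorem of Bernstein and Achieser~\cite[Chapter~V]{Ach}, $D_\nu(f)\le3Me^{-\beta\nu}$ if $f(e^x)$ is real on $\R$ and is analytic and bounded by $M$ in $|\im x|<\beta$. We have $|F|\le1$ for $|\im x|<\pi/2$, and $|K|\le2\nu$ for $|\im x|<\pi-1/\nu$ when $\nu\ge1$. Thus, for real partial fractions $g,h$ and $\nu\ge1$,
\begin{equation}\label{bern}
 D_\nu(f_t)\le3e^{-\pi\nu/2},\qquad D_\nu(gh)\le C\nu^2e^{-\pi\nu}\|g\|_*\|h\|_* .
\end{equation}

\section{One round of solves}\label{sec:one}

Let $\mathcal B(T,\delta)$ be the infimum of $\sup_{t\in T}(\|f_t-r_t\|+\delta\|r_t\|_*)$ over all families~\eqref{pf} of any degree. Clearly $\E_1(T,\delta)\le\mathcal B(T,\delta)$. Theorem~\ref{thm:one} shows that no one-round method improves on partial fractions asymptotically.

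\begin{theorem}\label{thm:one}
For every interval $T=[t_{\min},t_{\max}]$ with $0<t_{\min}\le t_{\max}<+\infty$,
\[
 \E_1(T,\delta)\sim\mathcal B(T,\delta)\sim\sqrt{\frac{\delta}{\log(1/\delta)}}\qquad\text{as }\delta\to0.
\]
\end{theorem}

Both bounds are decided near a single frequency $\omega$, which we define by $\delta=4\pi e^{-\pi\omega}$. Put $\kappa:=(2\pi)^{-1/2}$. Since $|\Gamma(i\omega)|^2=\pi/(\omega\sinh\pi\omega)$, we have
\begin{equation}\label{scale}
 2\kappa|\Gamma(i\omega)|\sim\sqrt{\delta/L}.
\end{equation}
By Stirling's formula, locally uniformly in $\eta\in\R$,
\begin{equation}\label{stirling}
 \Gamma(i(\omega+\eta))=\Gamma(i\omega)\,\omega^{i\eta}e^{-\pi\eta/2}(1+o(1)).
\end{equation}
We need two lemmas. The first lowers the $L^1$-norm of a wave packet by adding higher harmonics. The second supplies the constant $\kappa$.

\begin{lemma}\label{lem:harm}
Let $\Psi\in L^1(\R)$ and $\epsilon>0$. For all sufficiently large $\omega$, every $\theta\in\R$ and either sign, there is a real $h\in L^1(\R)$ with $\widehat h=0$ on $[-2\omega,2\omega]$ and
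\[
 \big\|2\re\big(e^{i(\theta\pm\omega x)}\Psi\big)+h\big\|_1\le\|\Psi\|_1+\epsilon .
\]
Moreover, uniformly in $y$ and $\theta$,
\begin{equation}\label{negl}
 \int K(\pm(x-y))h(x)\,dx=o(\delta),\qquad \int F(x-y)h(x)\,dx=o(|\Gamma(i\omega)|).
\end{equation}
\end{lemma}

\begin{proof}
Let $J(\phi)=\sum_{|j|<p}(1-|j|/p)e^{ij\phi}\ge0$ be the Fej\'er kernel, and put $Q_\pm(\phi)=(J(\phi)\pm J(\phi+\pi))/(2-2/p)$. Then $Q_-$ equals $2\cos\phi$ plus harmonics of orders $3\le|j|<p$. Also, $|Q_-|\le Q_+$, and $Q_+$ has mean $p/(p-1)$. By the Riemann--Lebesgue lemma, the $L^1$-norm of $|\Psi|\,Q_-(\theta\pm\omega x+\arg\Psi)$ is at most $\frac p{p-1}\|\Psi\|_1+o(1)$, uniformly in $\theta$. Fix $p$ large. In the higher harmonics, replace the envelopes $|\Psi|e^{ij\arg\Psi}$ by sufficiently close $L^1$-approximations with compact spectrum, using conjugate ones for $\pm j$. The sum of the modified harmonics is the required $h$. As $\|h\|_1\le3\|\Psi\|_1+\epsilon$, the estimates~\eqref{negl} follow from~\eqref{bern} with $\nu=3\omega/2$.
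\end{proof}

\begin{lemma}\label{lem:outer}
Let $\rho(x)=1/(\pi\cosh x)$. There is a zero-free analytic function $\Omega$ on $-1\le\im\zeta\le\pi+1$ with $\big|\log|\Omega(\zeta)|\big|\le C(1+|\zeta|)$ such that $|\Omega|\le1$ for $0\le\im\zeta\le\pi$ and
\[
 |\Omega(x)|=\rho(x),\qquad|\Omega(x+i\pi)|=1\quad(x\in\R),\qquad\Omega(i\pi/2)=\kappa.
\]
\end{lemma}

\begin{proof}
In $0<\im\zeta<\pi$, define $\log|\Omega|$ as the Poisson integral of the prescribed boundary values. It is nonpositive and grows at most linearly. Schwarz reflection of $\log\Omega-\log\rho$ across the lower edge, and of $\log\Omega$ across the upper edge, gives the extension and its growth bound. The Poisson kernel of the lower edge at $i\pi/2$ is $\rho/2$. Substituting $\cos\phi=1/\cosh x$, we find
\[
 2\log|\Omega(i\pi/2)|=\int\rho\log\rho\,dx=-\log\pi+\frac1\pi\int_{-\pi/2}^{\pi/2}\log\cos\phi\,d\phi=-\log2\pi .
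\]
A unimodular factor makes $\Omega(i\pi/2)$ positive.
\end{proof}

\subsection{Proof of the lower bound}

Fix $0<\epsilon<\kappa$. Let $\Phi$ be the convolution of $\Omega$, in the real direction, with a probability density whose Fourier transform is smooth and compactly supported. If the density is sufficiently concentrated at $0$, then $\Phi$ is entire, $\widehat\Phi\in C_c^\infty(\R)$, and
\[
 \|\Phi\|_1\le1,\qquad\sup_{x\in\R}|\Phi(x+i\pi)|\le1,\qquad|\Phi(i\pi/2)|\ge\kappa-\epsilon .
\]
Insert $\Phi(\zeta)=\frac1{2\pi}\int\widehat\Phi(\eta)e^{-i\eta\zeta}d\eta$ and use~\eqref{mellin} and~\eqref{stirling}. Uniformly in $y$, this gives
\begin{align}
 \int K(x-y)e^{i\omega x}\Phi(x)\,dx&=-\tfrac i2\,\delta\,e^{i\omega y}\big(\Phi(y+i\pi)+o(1)\big),\notag\\
 \int F(x+\log\omega)e^{i\omega x}\Phi(x)\,dx&=\Gamma(i\omega)\,\omega^{-i\omega}\big(\Phi(i\pi/2)+o(1)\big).\label{testF}
\end{align}
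Choose $\theta$ so that $e^{i\theta}$ times~\eqref{testF} is positive. With $h$ from Lemma~\ref{lem:harm}, put $\mu=(2\re(e^{i(\theta+\omega x)}\Phi)+h)/(1+\epsilon)$. For small $\delta$ we have $\|\mu\|_1\le1$, $\int\mu=0$, and
\[
 \sup_y\Big|\int K(x-y)\mu\,dx\Big|<\delta,\qquad
 \int F(x+\log\omega)\mu\,dx\ge2|\Gamma(i\omega)|\frac{\kappa-\epsilon-o(1)}{1+\epsilon}.
\]

Fix $t\in T$. On $\mathcal H=L^2(\R)\oplus\R^2$, let $\A$ be multiplication by $\omega e^x/t$ on the first summand and zero on the second. With $a=(1-\|\mu\|_1)^{1/2}$, the vectors
\[
 u=(|\mu|^{1/2},a,0),\qquad v=(\operatorname{sign}(\mu)|\mu|^{1/2},0,a)
\]
are orthonormal, and $\langle g(\A)u,v\rangle=\int g(\omega e^x/t)\mu\,dx$ for every bounded continuous $g$. Hence $V_0=\operatorname{span}\{u\}$ and $V_1=v^\perp$ satisfy~\eqref{chain}. Lemma~\ref{lem:oracle} yields $\E_1(T,\delta)\ge\langle f_t(\A)u,v\rangle=\int F(x+\log\omega)\mu\,dx$. Since $\epsilon$ is arbitrary, \eqref{scale} gives $\E_1(T,\delta)\ge(1-o(1))\sqrt{\delta/L}$.\qed

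\subsection{Proof of the upper bound}

Fix $\epsilon>0$, define $\lambda>0$ by $e^{\lambda\pi^2/4}=1+\epsilon$, and consider
\[
 \Psi(\zeta)=\frac{\kappa\exp(-\lambda(\zeta-i\pi/2)^2)}{2\pi\,\Omega(\zeta)\cosh\zeta},\qquad
 \Psi_0(x)=\Psi(x),\qquad\Psi_1(x)=-\Psi(x+i\pi).
\]
By Lemma~\ref{lem:outer} and Cauchy's estimates, $\Psi_0$ and $\Psi_1$ are Schwartz functions with
\begin{equation}\label{psinorm}
 \|\Psi_0\|_\infty\le(1+\epsilon)\kappa/2,\qquad\|\Psi_1\|_1\le(1+\epsilon)\kappa/2 .
\end{equation}
The only pole of $\Psi$ in the strip is $i\pi/2$, with residue $1/(2\pi i)$. The residue theorem for $\Psi(\zeta)e^{i\eta\zeta}$ therefore gives
\begin{equation}\label{unity}
 e^{\pi\eta/2}\widehat\Psi_0(\eta)+e^{-\pi\eta/2}\widehat\Psi_1(\eta)=1\qquad(\eta\in\R).
\end{equation}

We use this identity to split $F$ at the frequency $\omega$. Let $\chi$ be smooth, zero on $(-\infty,1]$ and one on $[2,+\infty)$. Define real Schwartz functions $d$ and $a$ by prescribing, for $\xi=\omega+\eta\ge0$,
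\[
 \widehat d(\xi)=\chi(\xi)\Gamma(i\xi)e^{\pi\eta/2}\widehat\Psi_0(\eta),\qquad
 \widehat a(\xi)=\frac{1-\chi(\xi)+\chi(\xi)e^{-\pi\eta/2}\widehat\Psi_1(\eta)}{\Gamma(1-i\xi)} .
\]
By~\eqref{mellin} and~\eqref{unity}, the integrable functions $F'$ and $K'*a+d'$ have the same Fourier transform. As $F$, $K*a$ and $d$ all vanish at $+\infty$, it follows that $F=K*a+d$.

To estimate $d$ and $a$, put $M_\omega(\eta)=\chi(\xi)\Gamma(i\xi)e^{\pi\eta/2}\omega^{-i\eta}/\Gamma(i\omega)$. For $\xi\ge1$, Stirling's formula shows that the factor multiplying $\chi$ has modulus $O(\sqrt{\omega/\xi})$ and logarithmic derivative $i\log(\xi/\omega)+O(1/\xi)$. Hence $|M_\omega|+|M_\omega'|\le C(1+|\eta|)^2$ for all $\omega\ge2$, and $M_\omega\to1$, $M'_\omega\to0$ pointwise. For $\xi\ge0$ we can write
\begin{align*}
 \widehat d(\xi)&=\Gamma(i\omega)\,\omega^{i\eta}M_\omega(\eta)\widehat\Psi_0(\eta),\\
 \widehat a(\xi)&=\frac{1-\chi(\xi)}{\Gamma(1-i\xi)}+\frac{2i\,\Gamma(i\omega)}\delta\,\omega^{i\eta}(1-e^{-2\pi\xi})M_\omega(\eta)\widehat\Psi_1(\eta).
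\end{align*}
By dominated convergence, $M_\omega\widehat\Psi_0\to\widehat\Psi_0$ in $L^1$, and $(1-e^{-2\pi\xi})M_\omega\widehat\Psi_1\to\widehat\Psi_1$ in the Sobolev space $H^1$. The inverse transforms thus converge in $L^\infty$ and in $L^1$, respectively. The first term of $\widehat a$ does not depend on $\omega$, whereas $|\Gamma(i\omega)|/\delta\to+\infty$. Consequently, for some real $\theta=\theta(\omega)$,
\begin{gather*}
 \|d\|_\infty\le2|\Gamma(i\omega)|\big(\|\Psi_0\|_\infty+o(1)\big),\\
 a(x+\log\omega)=\frac{2|\Gamma(i\omega)|}\delta\Big(2\re\big(e^{i(\theta-\omega x)}\Psi_1(x)\big)+o_{L^1}(1)\Big).
\end{gather*}
Take $h$ from Lemma~\ref{lem:harm} for $\Psi_1$, and set $\widetilde a(x)=a(x)+2\delta^{-1}|\Gamma(i\omega)|\,h(x-\log\omega)$. By~\eqref{negl} and~\eqref{psinorm}, both $\|F-K*\widetilde a\|_\infty$ and $\delta\|\widetilde a\|_1$ are at most $(\kappa+3\epsilon+o(1))|\Gamma(i\omega)|$.

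It remains to discretize. Cut a long interval into short intervals $I_i$, choose $y_i\in I_i$, and set
\[
 r_t=\sum_i\Big(\int_{I_i}\widetilde a(y+\log t)\,dy\Big)R_{\exp(y_i)} .
\]
The poles do not depend on $t$, and $\|r_t\|_*\le\|\widetilde a\|_1$. Since $K$ is bounded and Lipschitz continuous, $r_t(e^x)$ can be made arbitrarily close to $(K*\widetilde a)(x+\log t)$, uniformly for $x\in\R$ and $t\in T$. Letting $\epsilon\to0$ slowly and using~\eqref{scale}, we obtain families with
\begin{equation}\label{halves}
 \sup_{t\in T}\|f_t-r_t\|\le\big(\tfrac12+o(1)\big)\sqrt{\delta/L},\qquad
 \delta\sup_{t\in T}\|r_t\|_*\le\big(\tfrac12+o(1)\big)\sqrt{\delta/L}.
\end{equation}
This proves Theorem~\ref{thm:one}.\qed

\subsection{The minimal size of the residues}

\begin{corollary}\label{cor:res}
Let $M(\epsilon)$ be the infimum of $\sup_{t\in T}\sum_i|\alpha_i(t)/\sigma_i|$ over all families~\eqref{pf}, of any degree, with $\sup_{t\in T}\|f_t-r_t\|\le\epsilon$. Then
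\[
 M(\epsilon)\sim\frac1{8\epsilon\log(1/\epsilon)}\qquad\text{as }\epsilon\to0.
\]
\end{corollary}

\begin{proof}
Take $\delta=8a^2\epsilon^2\log(1/\epsilon)$ with $a>0$ fixed, so that $\sqrt{\delta/L}\sim2a\epsilon$. For $a=1$, Theorem~\ref{thm:one} gives $\epsilon+\delta M(\epsilon)\ge(2-o(1))\epsilon$, which is the lower bound. For $a<1$, the families in~\eqref{halves} are eventually admissible and give $M(\epsilon)\le(a+o(1))\epsilon/\delta$. Now let $a\to1$.
\end{proof}

In particular, the large residues observed in~\cite{GS2} cannot be avoided by any other choice of simple negative poles.

\section{Several rounds with geometric poles}\label{sec:several}

The idea behind the following construction is simple. By~\eqref{mellin}, $f_t$ is a superposition of the powers $z^{i\xi}$ with weights of size about $e^{-\pi|\xi|/2}$. One round produces $z^{i\xi}$ with an error of about $\delta e^{\pi|\xi|}$. Two rounds produce it as $z^{i\xi/2}\cdot z^{i\xi/2}$ with an error of about $\delta e^{\pi|\xi|/2}$, and this amplification is cancelled by the weight. We realize this idea with a rational interpolation series of Walsh type~\cite{Wal}, in which Chebyshev--Markov rational functions~\cite{BE} replace the powers.

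\subsection{The nodal functions}

Let $\beta$ lie in a fixed compact subset of $(0,\pi)$, on which the constants below may depend, and put $\gamma=\beta/\pi$. Assume $L\ge3$. For $0<\rho_-<\rho_+$, define
\begin{gather*}
 \Xi=\{\zeta:\rho_-\le|\zeta|\le\rho_+,\ \beta\le|\arg\zeta|\le\pi\},\\
 I=[\log(\rho_-/L^2),\,\log(\rho_+L^2)],\qquad W=|I| .
\end{gather*}
To a \emph{level} $0<\ell\le L$ we assign the grid $Y_\ell=I\cap(\pi^2/\ell)\mathbb Z$, which has at most $W\ell/\pi^2+1$ points. With $w=\sqrt{-z}$ and $\re w\ge0$, put
\begin{gather*}
 B(z)=\prod_{y\in Y_\ell}\frac{e^{y/2}-w}{e^{y/2}+w},\qquad S(z)=\frac{B(z)+B(z)^{-1}}2,\\
 G(z,\zeta)=\frac\zeta{\zeta-z}\Big(1-\frac{S(z)}{S(\zeta)}\Big).
\end{gather*}
The function $S$ is even in $w$. It is therefore a real partial fraction in $z$, with the poles $-e^y$, $y\in Y_\ell$. Since $|B|=1$ on $[0,+\infty)$, we have $\|S\|\le1$. The function $G(\cdot,\zeta)$ is a partial fraction with the same poles and complex coefficients.

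\begin{lemma}\label{lem:nodal}
There is a constant $\ell_*\ge1$ such that, for $\ell_*\le\ell\le L$ and $\zeta\in\Xi$,
\[
 |S(\zeta)|^{-1}\le Ce^{-\gamma\ell},\qquad\|S\|_*\le CWe^\ell,\qquad\|G(\cdot,\zeta)\|_*\le CWe^{(1-\gamma)\ell}.
\]
\end{lemma}

\begin{proof}
Put $H=\pi^2/\ell$, and let $B_y$ be $B$ without the factor belonging to $y$. At $\zeta=e^{x\pm i\theta}$ with $0<\theta\le\pi$, that factor has modulus $e^{-\psi(x-y,\theta)}$, where
\[
 \psi(v,\theta)=\artanh\frac{\sin(\theta/2)}{\cosh(v/2)} .
\]
This function increases with $\theta$ and decreases with $|v|$. Differentiating in $\theta$ and taking $\sinh(v/2)$ as the integration variable shows that $\int\psi(v,\theta)\,dv=\pi\theta$. An interval of length $a$ contains at least $a/H-1$ points of $H\mathbb Z$. Applying this to the superlevel sets of $\psi(\cdot,\beta)$, we find for $\zeta\in\Xi$ that
\[
 \sum_{y\in Y_\ell}\psi(x-y,\beta)\ge\frac1H\int_{-2\log L}^{2\log L}\psi(v,\beta)\,dv-\psi(0,\beta)\ge\gamma\ell-C,
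\]
because the omitted tails of the integral are $O(1/L)$. Removing one term lowers this sum by at most $\psi(0,\beta)$. Hence $|B(\zeta)|$ and all $|B_y(\zeta)|$ are at most $Ce^{-\gamma\ell}$. If $\ell_*$ is large, then $|B(\zeta)|\le1/2$ and so $|S(\zeta)|^{-1}\le3|B(\zeta)|$. This proves the first bound.

Computing residues gives $S=\pm1+\sum_yc_yR_{\exp(y)}$ with $c_y=2/B_y(-e^y)$. Gauss's identity $\prod_{j\ge1}\frac{1-q^j}{1+q^j}=\sum_{j\in\mathbb Z}(-1)^jq^{j^2}$ with $q=e^{-H/2}$, followed by Poisson summation, yields for every $H>0$
\begin{equation}\label{theta}
 \prod_{j\ge1}\tanh^2\frac{jH}4=\frac{2\pi}H\Big(\sum_{j\in\mathbb Z}e^{-2\pi^2(j+1/2)^2/H}\Big)^2\ge\frac{8\pi}He^{-\pi^2/H}.
\end{equation}
The left-hand side is a lower bound for $|B_y(-e^y)|$. Thus $|c_y|\le He^\ell/(4\pi)$, and the second bound follows. Finally,
\[
 G(z,\zeta)=-\sum_{y\in Y_\ell}\frac{c_y\,\zeta}{(\zeta+e^y)S(\zeta)}R_{\exp(y)}(z).
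\]
With $w=\sqrt{-\zeta}$ we have $\zeta+e^y=(e^{y/2}-w)(e^{y/2}+w)$, and hence
\[
 \Big|\frac{\zeta}{(\zeta+e^y)S(\zeta)}\Big|\le\frac{3|w|^2|B_y(\zeta)|}{|e^{y/2}+w|^2}\le3|B_y(\zeta)|.
\]
This extends by continuity to the poles of $S$ and proves the third bound.
\end{proof}

\subsection{The method and its error}

Consider a function of the form
\begin{equation}\label{cauchy}
 f(z)=\int_\Xi\frac\zeta{\zeta-z}\,d\mu(\zeta),
\end{equation}
where $\mu$ is a complex measure of total variation $\|\mu\|$ with $d\mu(\bar\zeta)=\overline{d\mu(\zeta)}$. Choose a number of rounds $k$ and levels $\ell_*\le\ell_1\le\dots\le\ell_m=L$. Let $S_j$ and $G_j$ belong to the level $\ell_j$, and put $\ell_j=0$, $S_j=1$, $G_j=0$ for $j\le0$. Define
\begin{equation}\label{gj}
 P_j=\prod_{i=j-k+1}^{j-1}S_i,\qquad g_j(z)=\int_\Xi\frac{G_j(z,\zeta)-G_{j-k}(z,\zeta)}{P_j(\zeta)}\,d\mu(\zeta).
\end{equation}
Each $g_j$ is a real partial fraction whose poles are among those of $S_j$ and $S_{j-k}$. Algorithm~\ref{algo} evaluates $\sum_jg_j(A)P_j(A)\bm b$. Only its last line depends on $\mu$, so the same solves serve all functions~\eqref{cauchy}.

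\begin{algorithm}[H]
\caption{Evaluation of $f(A)\bm b$ in $k$ rounds}\label{algo}
\textbf{Input:} Unit vector $\bm b$, number of rounds $k$, interval $I$, levels $\ell_1,\dots,\ell_m$, measure $\mu$.\\
\textbf{Output:} Approximation $\bm y$ to $f(A)\bm b$.
\begin{algorithmic}[1]
\STATE In rounds $1,\dots,k-1$, simultaneously for $j=1,\dots,m$, compute $\bm v_j\approx P_j(A)\bm b$ by applying the factors $S_i$ of $P_j$ with $i\ge1$, one per round and in increasing order of $i$.
\STATE In round $k$, for all $j$, solve with the right-hand side $\bm v_j$ at the poles of $S_j$ and $S_{j-k}$.
\STATE Combine these solutions with the coefficients of~\eqref{gj} to form $\bm y\approx\sum_jg_j(A)\bm v_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:error}
Let $\lambda_j=\ell_j+\dots+\ell_{j-k+1}$, and let $\Pi$ be the maximum over $1\le j\le m$ of $\prod_i(1+W\delta e^{\ell_i})$, where $\max\{1,j-k+1\}\le i<j$. Then the output of Algorithm~\ref{algo} satisfies
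\[
 \|\bm y-f(A)\bm b\|_2\le C^k\|\mu\|\,W\,\Pi\,\delta\sum_{j=1}^me^{\ell_j-\gamma\lambda_j}.
\]
\end{theorem}

\begin{proof}
Write $\theta_j=e^{\ell_j-\gamma\lambda_j}$ for $j\ge1$ and $\theta_0=0$. Put $N_j=P_jS_j$, so that $N_0=1$ and $N_{j-1}=P_jS_{j-k}$. Then
\[
 P_j(z)g_j(z)=\int_\Xi\frac\zeta{\zeta-z}\Big(\frac{N_{j-1}(z)}{N_{j-1}(\zeta)}-\frac{N_j(z)}{N_j(\zeta)}\Big)d\mu(\zeta).
\]
The sum over $j$ telescopes. Since $|\zeta/(\zeta-z)|\le C$ for $\zeta\in\Xi$ and $z\ge0$, Lemma~\ref{lem:nodal} gives
\[
 \Big\|f-\sum_{j=1}^mP_jg_j\Big\|\le C^k\|\mu\|e^{-\gamma\lambda_m}=C^k\|\mu\|\,\delta\theta_m .
\]
The same lemma and the monotonicity of the levels give
\[
 \|g_j\|\le C^k\|\mu\|e^{-\gamma\lambda_{j-1}},\qquad\|g_j\|_*\le C^k\|\mu\|W(\theta_j+\theta_{j-1}).
\]
Next, $\bm v_1=\bm b$. For $j\ge2$, induction over the factors of $P_j$, using $\|S_i\|\le1$, shows that
\[
 \|\bm v_j-P_j(A)\bm b\|_2\le\prod_i(1+\delta\|S_i\|_*)-1\le C^k\Pi W\delta e^{\ell_{j-1}},\qquad\|\bm v_j\|_2\le C^k\Pi.
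\]
The computed $j$-th term therefore differs from $g_j(A)P_j(A)\bm b$ by at most
\[
 \delta\|g_j\|_*\|\bm v_j\|_2+\|g_j\|\,\|\bm v_j-P_j(A)\bm b\|_2\le C^k\|\mu\|W\Pi\delta(\theta_j+\theta_{j-1}).
\]
Summing over $j$ completes the proof.
\end{proof}

\subsection{Three choices of levels}

For the exponential, $\gamma$ is essentially $1/2$, and the task is to keep $\ell_j-\lambda_j/2$ small. Arithmetic, Fibonacci and doubling levels all achieve this. From now on in this section, let
\[
 W=\log(6\tau L^6),\qquad n=\lfloor WL/\pi^2\rfloor+1 .
\]
For a fixed time interval, $W=O(\log\log(1/\delta))$.

\begin{theorem}\label{thm:several}
There are absolute constants $C,c,\delta_0>0$ such that the following holds for $\delta\le\delta_0$ and $\log\tau\le\delta^{-1/3}$. Algorithm~\ref{algo} computes $\exp(-tA)\bm b$ for all $t\in T$, from solves that do not depend on $t$, in each of these ways.
\begin{enumerate}
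\item[(a)] In \emph{two rounds}, with $m\le cL$ right-hand sides, at most $3mn$ solves, and error at most $CmW^3\delta^{1-1/(2m)}$. In particular, $\E_2(T,\delta)\le CLW^3\delta$.
\item[(b)] In \emph{three rounds}, with at most $6n$ solves and error at most $CW^3\delta$.
\item[(c)] In \emph{$k$ rounds}, where $2^k\le cL$, with one right-hand side per round, at most $2(1-2^{-k})n+k$ solves, and error at most $C^kW^2\delta^{1-2^{-k}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\beta=\pi/2-1/L$. We apply Cauchy's formula for $f_t$ on the two rays $\zeta=(-1+re^{\pm i\beta})/t$, $r\ge0$. On these rays, $|\arg\zeta|\ge\beta$, $t|\zeta|\ge\max\{1,r\}/2$, and $|f_t(\zeta)|\le e^{1-r/(2L)}$. Discarding the parts with $r>2L^2$ changes the integral by $O(\delta)$, uniformly for $z\ge0$. What remains has the form~\eqref{cauchy} with
\[
 d\mu=\frac{e^{-t\zeta}\,d\zeta}{2\pi i\,\zeta},\qquad\|\mu\|\le C\log L\le CW,\qquad\rho_-=\frac1{2t_{\max}},\qquad\rho_+=\frac{3L^2}{t_{\min}}.
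\]
The interval $I$ is independent of $t$ and has the stated length $W$. As $\lambda_j\le kL$, replacing $\gamma$ by $1/2$ in Theorem~\ref{thm:error} costs a factor of at most $e^{k/\pi}$. Put $c=1/\ell_*$.

(a) Take $k=2$ and $\ell_j=jL/m$. Then $\ell_j-\lambda_j/2=L/(2m)$ for all $j$, and $\Pi\le2W$. The right-hand sides are $\bm v_1=\bm b,\bm v_2,\dots,\bm v_m$, and each $j$ requires at most $3n$ solves. The last assertion follows with $m=\lfloor cL\rfloor$.

(b) Take $k=3$ and $\ell_j=\varphi^{j-m}L$, where $\varphi=(1+\sqrt5)/2$ and $m=O(\log L)$ is the largest integer with $\ell_1\ge\ell_*$. For $j\ge3$ we have $\ell_j=\ell_{j-1}+\ell_{j-2}$, and so $\ell_j-\lambda_j/2=0$. For $j=1,2$ this difference is bounded. Since $\ell_i\le2L/3$ for $i<m$ and $W\delta^{1/3}\le C$, we have $\Pi\le C$. The index $j$ uses the four levels $\ell_{j-3},\dots,\ell_j$. Hence the number of solves is at most $(\varphi^2+\varphi+1+\varphi^{-1})n+4m$, which is below $6n$ for small $\delta$.

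(c) Take $m=k$ and $\ell_j=2^{j-k}L$. Then $\ell_j-\lambda_j/2=2^{-k}L$ for all $j$, and $\Pi\le C^k$ as in~(b). Here $P_{j+1}=S_jP_j$ for $j<k$, and $g_j$ has only the poles of $S_j$. One batch of solves with the right-hand side $\bm v_j$, performed in round $j$, therefore provides both $g_j(A)\bm v_j$ and $\bm v_{j+1}$. Summing $W\ell_j/\pi^2+1$ over $j$ gives the count.
\end{proof}

Part~(c) with $k=1$ is an explicit approximant~\eqref{pf} that reaches the barrier~\eqref{barrier} up to logarithmic factors. Each further round halves the fraction of lost digits.

The theorem also covers rounding errors in the vector operations. Suppose that the scalar coefficients are precomputed and rounded, and that the unit round-off $u$ satisfies $nu\le\delta$. Each partial fraction $r$ in Algorithm~\ref{algo} has at most $2n+1$ terms. Forming its linear combination thus adds an error of order $nu\|r\|_*\|\bm v\|_2\le\delta\|r\|_*\|\bm v\|_2$; see~\cite[Section~3.5]{Hig}. The final sum has $m=O(n)$ terms and is treated in the same way. Only the constant $C$ changes.

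\section{Lower bounds on the cost}\label{sec:cost}

We first bound the number of solves, regardless of the number of rounds. The argument is a standard width estimate for exponentials, and Lemma~\ref{lem:oracle} makes it apply to all methods.

\begin{theorem}\label{thm:solves}
Let $\tau>1$ and $\delta>0$. If a method with at most $q$ solves has error at most $\epsilon$ for the family $f_t$, $t\in T$, then
\[
 q+1\ge\frac2{\pi^2}\,\log\frac{\tau+1}2\,\log\frac1{(\tau+1)\epsilon}.
\]
\end{theorem}

\begin{proof}
Let $\A$ be multiplication by $z$ on $\mathcal H=L^2(0,+\infty)$, let all $V_j=\mathcal H$, and let $u(z)=\sqrt{2t_{\min}}\,e^{-t_{\min}z}$. Choose $q+2$ times $t_i\in T$ for which $p_i=t_i+t_{\min}$ is a geometric sequence with ratio $e^h$, where $h=\log((\tau+1)/2)/(q+1)$. The vectors $x_i=f_{t_i}(\A)u$ have norms at least $(\tau+1)^{-1/2}$. By Lemma~\ref{lem:oracle}, they are within $\epsilon+\eta$ of $q+2$ linearly dependent vectors. Dividing a dependence relation by its largest coefficient shows that some $x_i$ is within $(q+2)(\epsilon+\eta)$ of the span of the others. By Cauchy's determinant formula, this distance equals $\|x_i\|\prod_{j\ne i}|p_i-p_j|/(p_i+p_j)$. Using~\eqref{theta} with $H=2h$ and letting $\eta\to0$, we get
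\[
 \epsilon\ge\frac{4\pi\,e^{-\pi^2/(2h)}}{(q+2)h\sqrt{\tau+1}}\ge\frac{e^{-\pi^2/(2h)}}{\tau+1},
\]
which is the assertion.
\end{proof}

For long time intervals with $\log L\ll\log\tau\ll L$, an error $\delta^{\vartheta+o(1)}$ with fixed $\vartheta>0$ thus requires at least $(2\vartheta-o(1))n$ solves. In this regime, the count in Theorem~\ref{thm:several}(c) is asymptotically minimal for its error bound, for each fixed $k$. The count in~(b) is asymptotically within a factor of three of the minimum, even among fully sequential methods.

We next show that the exponent in Theorem~\ref{thm:several}(a) cannot be improved by other formulas of the same shape. Unlike the preceding lower bounds, this one concerns the two-round analogue of the estimate~\eqref{total}, and not arbitrary methods.

\begin{theorem}\label{thm:rhs}
Let $t>0$, $L\ge3$, and $r=g_1+\sum_{j=2}^mg_jh_j$ with real partial fractions $g_j,h_j$ of any degrees. Then, with $c_m>0$ depending only on $m$,
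\[
 \|f_t-r\|+\delta\|g_1\|_*+\delta\sum_{j=2}^m\big(\|g_j\|_*\|h_j\|+\|g_j\|\,\|h_j\|_*\big)\ge c_mL^{-3}\delta^{1-1/(2m)} .
\]
\end{theorem}

\begin{proof}
Denote the left-hand side by $\delta M$. From $1\le\|f_t-r\|+\|r\|$ we get $M\ge1/2$. Put $a_j=\|g_j\|\,\|h_j\|$ and omit terms with $a_j=0$. Then $\|g_j\|_*\|h_j\|_*\le M^2/a_j$.

If $\omega-\nu$ is a sufficiently large constant, the function $e^{i\omega x}\Phi$ in~\eqref{testF} annihilates all bounded functions with spectrum in $[-\nu,\nu]$. Hence $D_\nu(f_t)\ge c\nu^{-1/2}e^{-\pi\nu/2}$ for large $\nu$, and by monotonicity for all $\nu\ge1$. Write $X=e^{\pi\nu/2}$. The subadditivity of $D_\nu$ and~\eqref{bern} give, for $\pi/2\le\log X\le L$,
\[
 \frac c{\sqrt L}\le\delta MX+\frac{CL^2M}X+\sum_{j=2}^m\min\Big\{a_jX,\frac{CL^2M^2}{a_jX}\Big\}.
\]
For every such $X$, one of the $m+1$ terms is at least $c/((m+1)\sqrt L)$. Put $Q=C_mL^3M$ with $C_m$ large. For the first term this forces $\log X\ge L-\log Q$, and for the second it forces $\log X\le\log Q$. For each remaining term it confines $\log X$ to an interval of length at most $2\log Q$. These sets cover $[\pi/2,L]$. Thus $2m\log Q\ge L-\pi/2$, and the claim follows.
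\end{proof}

\section{Other matrix functions}\label{sec:general}

For a function $f$ on $[0,+\infty]$, let $\beta(f)$ be the supremum of all $\beta\in(0,\pi)$ for which $f$ extends to a bounded analytic function in the sector $|\arg z|<\beta$. Put $\beta(f)=0$ if there is no such $\beta$. This number determines the attainable fraction of digits for every number of rounds.

\begin{theorem}\label{thm:general}
Let $f$ be real, continuous and nonconstant on $[0,+\infty]$. Suppose that, for some $p>0$, we have $f(z)=f(0)+O(z^p)$ as $z\to0$ and $f(z)=f(\infty)+O(z^{-p})$ as $z\to+\infty$. Then, for every $k\ge1$,
\[
 \sup\big\{\vartheta\ge0:\ \E_k(f,\delta)=O(\delta^\vartheta)\text{ as }\delta\to0\big\}=\min\Big\{1,\frac{k\beta(f)}\pi\Big\}.
\]
\end{theorem}

\begin{proof}
We first show that the supremum is at least the right-hand side. This is trivial if $\beta(f)=0$, so let $0<\beta<\beta'<\beta(f)$. The function $f(\infty)+(f(0)-f(\infty))R_1$ can be applied with error $O(\delta)$ by one solve. After subtracting it, we may assume $f(0)=f(\infty)=0$. Apply the two-constants theorem to $f(e^x)$ in the rectangles $|\re x-y|<1$, $0<\pm\im x<\beta'$, with $y\in\R$. This gives $|f(\zeta)|\le C\min\{|\zeta|,|\zeta|^{-1}\}^{p'}$ for $|\arg\zeta|\le\beta$, with some $p'>0$.

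Cauchy's formula on the rays $\arg\zeta=\pm\beta$ now represents $f$, up to a uniform error $O(\delta)$, in the form~\eqref{cauchy} with $\rho_\pm=\delta^{\mp1/p'}$ and $\|\mu\|=O(1)$. Thus $W=O(L)$ and $\Pi=O(L^{k-1})$. Take $\ell_j=jL/m$ with $m=\lfloor L/\ell_*\rfloor$. Then $\lambda_j\ge k\ell_j-O(1)$, and Theorem~\ref{thm:error} gives
\[
 \E_k(f,\delta)=O\big(L^{k+1}\delta^{\min\{1,k\beta/\pi\}}\big).
\]
Letting $\beta\to\beta(f)$ proves the first inequality.

Conversely, suppose that $\E_k(f,\delta)=O(\delta^\vartheta)$ with $\vartheta>0$. Since $|K'|\le1/4$, exact solves for the $1\times1$ matrix $e^x$ are admissible results for the matrix $e^{x+\delta}$. Hence $2\E_k(f,\delta)\ge\sup_x|f(e^{x+\delta})-f(e^x)|$. As $f$ is continuous and nonconstant, this is at least $c\delta$ for small $\delta$. Therefore $\vartheta\le1$.

Now let $\A$ be multiplication by $e^x$ on $L^2(\R)$. For $\nu\ge1$, let $V_j$ consist of the real functions with spectrum in $[-1-j\nu,1+j\nu]$. For every $y\in\R$, the unit vector $u_y(x)=\sin(x-y)/(\sqrt\pi(x-y))$ lies in $V_0$. Multiplication by a bounded real function with spectrum in $[-\nu,\nu]$ maps $V_{j-1}$ into $V_j$. By~\eqref{bern}, condition~\eqref{chain} thus holds with $\delta'=C\nu^2e^{-\pi\nu}$. Lemma~\ref{lem:oracle} with $\delta=2\delta'$ gives
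\[
 \dist\big(f(e^x)u_y,V_k\big)=O\big((\nu^2e^{-\pi\nu})^\vartheta\big)\qquad(\nu\to+\infty),
\]
uniformly in $y$. Up to a constant, the left-hand side is the $L^2$-norm of the Fourier transform of $f(e^x)u_y$ over $|\xi|>1+k\nu$. For every $\beta<\vartheta\pi/k$, this transform is therefore integrable against $e^{\beta|\xi|}$, uniformly in $y$. So $f(e^x)u_y$ extends analytically to $|\im x|<\beta$, with a bound independent of $y$. Since $|u_y|\ge c$ on the rectangle $|\re x-y|\le1$, $|\im x|\le\pi$, the function $f(e^x)$ itself has a bounded analytic extension to this strip. We conclude that $\beta(f)\ge\vartheta\pi/k$.
\end{proof}

For example, the functions $\varphi_j(-z)$ used in exponential integrators have $\beta(f)=\pi/2$. So do the real and imaginary parts of the resolvent $1/(z+i)$. For all of them the exponent is $1/2$ in one round and $1$ in two rounds. For $\exp(-z^p)$ with $p>0$, exactly $\lceil2p\rceil$ rounds are needed to reach the exponent $1$. For $e^{-z}\cos(az)$ with $a>0$, the number is $\lceil\pi/\arctan(1/a)\rceil$.

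\section{Conclusions}\label{sec:concl}

In the worst case, one round of real-shifted solves of accuracy $\delta$ determines the matrix exponential to accuracy $(1+o(1))\sqrt{\delta/\log(1/\delta)}$ and no better. The empirical rule of~\cite{GS2}, that double-precision solves give single-precision results, therefore reflects a limit of the information in the solves. The lost digits can nevertheless be recovered, up to logarithmic factors, by a single additional round, while all systems remain positive definite and independent of time.

Our lower bounds for general methods concern the error model~\eqref{solve}. They do not exclude better results for particular matrices, or from using $A$ directly to reduce $\delta$, as in iterative refinement with extended precision. We do not claim that the logarithmic factors in Theorem~\ref{thm:several} are sharp, and we have not tested the methods numerically. A natural next step is to replace the geometric poles by Zolotarev poles, which should shorten the interval $I$ and lower the number of solves at practical precisions.

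\end{document}
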